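# Sharp Modulus Bounds for Locally Private Estimation of Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\varepsilon$-local differential privacy, the minimax error for a linear functional is of the order of its total variation modulus of continuity at radius $N^{-1/2}$, where $N=n\varepsilon^2$. We determine how far this rule extends to risk measures of a bounded loss, which are monotone but nonlinear. For every coherent risk measure, the rule holds up to universal constants. For risk measures that respect second-order stochastic dominance, the worst ratio of the minimax error to the modulus has order $(\log\log N)^{3/2}$. For general risk measures, it has order $(\log N)^{3/2}$, and one fixed Lipschitz risk measure attains it. The upper bounds use non-interactive one-bit protocols that serve a whole class at once. The matching lower bounds hold for fully interactive protocols.

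## 1 Introduction

The theory of locally private learning is most complete for expected values. However, an analyst who collects medical costs, insurance claims or service delays is often concerned with the bad outcomes. The target is then a risk measure, such as the conditional value at risk (CVaR), a spectral risk measure or an expectile. It has to be estimated from messages that the users randomize before sending.

Rohde and Steinberger (2020) showed that the total variation modulus of continuity is a lower bound on the locally private minimax error. They also showed that it is attained for linear functionals over convex models. Their theory leaves open whether it is attained for risk measures, whose level sets need not be convex.

The standard approach is to estimate the distribution function privately and plug it in, which loses logarithmic factors. To our knowledge, it was not known whether these factors are necessary when only one number is wanted. We show that the answer depends on which axioms the risk measure satisfies. Our contributions are as follows.

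**(1)** We determine the minimax error of every law-invariant coherent risk measure $T$. Up to universal constants, it equals the value of $T$ at a Bernoulli loss with mean $N^{-1/2}$.

**(2)** We show that the modulus is not attainable in general, even for convex risk measures. The worst-case factor is $\Theta((\log N)^{3/2})$ for all risk measures and $\Theta((\log\log N)^{3/2})$ for risk-averse ones. For convex risk measures we determine the factor without interaction. With interaction, a gap of $\sqrt{\log\log N}$ remains for this class.

**(3)** We give a lower-bound method for fully interactive protocols. It plants many perturbations and omits one. The omitted perturbation has no influence on the transcript, so the protocol cannot adapt its queries to it.

### 1.1 Related Work

**Moduli of continuity.** Donoho and Liu (1991) related minimax rates to the Hellinger modulus. Rohde and Steinberger (2020), the closest work to ours, developed the locally private theory. Duchi and Ruan (2024) used the total variation modulus to characterize a local minimax risk defined by two-point problems. Some nonlinear functionals have been treated separately, including quadratic functionals (Butucea et al., 2023), power sums and entropy (Butucea and Issartel, 2021; Issartel, 2026). These are not monotone under stochastic dominance.

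**Distribution functions and quantiles.** Dyadic and factorization mechanisms estimate all tail probabilities (Cormode et al., 2019; Edmonds et al., 2020). Our upper bounds use this approach with a version of the randomizer of Duchi et al. (2018). The threshold lower bound of Edmonds et al. concerns non-interactive protocols that answer all thresholds. Aamand et al. (2025) study a single quantile on a finite domain.

**Extremal distributions.** Liang and Luo (2023, Theorem 4.1) show that one shifted distribution maximizes every monotone risk measure over a supremum-distance ball. For the mean, this construction goes back to Anderson (1969). We use their result, and show that for risk-averse measures the same distribution remains the maximizer over a larger ball.

**Interactive lower bounds.** The product form of interactive transcripts is used by Joseph et al. (2019) and Duchi and Rogers (2019). We borrow the split of users between two parties from Joseph et al. (2020), and the inner-product extractor from Chor and Goldreich (1988). Our perturbation is the Hilbert kernel, the classical witness for logarithmic lower bounds on triangular truncation (Kwapień and Pełczyński, 1970).

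Section 2 fixes the setting and Section 3 states the main result. Sections 4 and 5 present the upper and lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

Let $\mathscr D$ be the set of distributions on $[0,1]$. For $X\sim F$, write
$$S_F(t)=\mathbb P(X>t),\qquad \Pi_F(t)=\mathbb E(X-t)^+=\int_t^\infty S_F(s)\,ds .$$
We assume $\varepsilon\in(0,1]$ and $N=n\varepsilon^2\ge16$. The constants $c,C$, and those implicit in $\asymp$, are positive and universal. Logarithms are natural unless a base is shown.

**Local privacy.** User $i\in[n]$ holds $X_i$, and the $X_i$ are i.i.d. from $F\in\mathscr D$. A *protocol* produces a transcript $Z$ whose conditional density given the data has the form
$$\prod_{i=1}^n q_i(z,x_i),\qquad 0<q_i(z,x)\le e^\varepsilon q_i(z,x')\quad\text{for all }i,z,x,x'. \tag{1}$$
This includes fully interactive protocols, in which a user may be queried repeatedly and adaptively. There, $q_i$ collects the probabilities of the messages sent by user $i$. A protocol is *non-interactive* if each user sends one message that depends only on that user's datum, private randomness and a public seed.

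**Risk measure.** A *risk measure* is a real-valued, law-invariant functional $T$ of bounded losses such that $X\le Y$ implies $T(X)\le T(Y)$, and $T(X+\lambda)=T(X)+\lambda$ for all $\lambda\in\mathbb R$. We work on a standard atomless probability space and also write $T(F)$. We call $T$:

- *risk-averse* if $\Pi_F\le\Pi_G$ on $\mathbb R$ implies $T(F)\le T(G)$, as for the consistent risk measures of Mao and Wang (2020);
- *convex* if it is convex in the random variable;
- *coherent* if it is convex and positively homogeneous.

**Fact 1** (Föllmer and Schied, 2016, Section 4.5; Jouini et al., 2006). Every law-invariant convex risk measure is risk-averse.

**Minimax error and modulus.** Define
$$R(T)=\inf_{\text{protocol},\,\hat T}\ \sup_{F\in\mathscr D}\mathbb E|\hat T(Z)-T(F)|,$$
$$\omega_T(r)=\sup\{|T(F)-T(G)|:F,G\in\mathscr D,\ \mathrm{TV}(F,G)\le r\}.$$

**Fact 2.** Every risk measure satisfies $\omega_T(1)=1$ and $\omega_T(\lambda r)\le\lceil\lambda\rceil\omega_T(r)$ for $\lambda>0$.

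**Fact 3.** Every risk measure satisfies $R(T)\ge\omega_T(N^{-1/2})/24$.

Fact 3 is the known two-point bound. Appendix A proves Facts 2 and 3 for the model (1).

## 3 The Price of a Class of Risk Measures

We define the *price* of a class $\mathcal C$ as
$$\sup_{T\in\mathcal C}\frac{R(T)}{\omega_T(N^{-1/2})}.$$
The non-interactive price is obtained by restricting the infimum in $R(T)$ to non-interactive protocols.

**Theorem 3.1.** Up to universal constants, the prices are as follows.

| Class | Non-interactive | Fully interactive |
|---|---|---|
| Coherent | $1$ | $1$ |
| Convex | $(\log\log N)^{3/2}$ | between $\log\log N$ and $(\log\log N)^{3/2}$ |
| Risk-averse | $(\log\log N)^{3/2}$ | $(\log\log N)^{3/2}$ |
| All risk measures | $(\log N)^{3/2}$ | $(\log N)^{3/2}$ |

The upper bounds follow from Theorem 4.3 and Facts 1–2. The lower bounds follow from Fact 3 and Theorems 5.3–5.4.

## 4 Upper Bounds

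### 4.1 A Common Extremal Distribution

We assign to each class a family of test functions $f_t$, $t\in[0,1)$, and a factor $\gamma$.

| Case | Class | $f_t(x)$ | $\gamma$ |
|---|---|---|---|
| (i) | All risk measures | $\mathbb I\{x>t\}$ | $(\log N)^{3/2}$ |
| (ii) | Risk-averse | $(x-t)^+/(1-t)$ | $(\log\log N)^{3/2}$ |
| (iii) | Risk-averse and positively homogeneous | $(x-t)^+$ | $1$ |

In each case, let $d(F,G)=\sup_t|\mathbb E_Ff_t-\mathbb E_Gf_t|$.

**Proposition 4.1.** For $F,G\in\mathscr D$ and every $T$ in the class,
$$|T(F)-T(G)|\le2\,\omega_T(d(F,G)).$$
The factor 2 is needed only in case (iii).

The proof uses the distribution $\mathrm P_rF$ obtained by moving the lowest mass $r$ of $F$ to the point 1. It is within total variation $r$ of $F$, and it maximizes $T$ over the $d$-ball of radius $r$ in both cases (i) and (ii).

### 4.2 One-bit Protocols

Let $L=\lceil\log_2N\rceil$, $B=2^L$ and $\mathcal X=\{0,1/B,\dots,1-1/B\}$. Each user first rounds the datum down to $\mathcal X$. Denote the rounded distribution by $F^\circ$.

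Suppose that $f_t(x)=\langle\alpha_t,\phi(x)\rangle$ for $t,x\in\mathcal X$, with $\|\phi(x)\|_2\le1$. Draw public independent standard Gaussian vectors $\xi_i$, and set $\kappa=\tanh(\varepsilon/2)$. User $i$ sends $Z_i\in\{\pm1\}$ with conditional mean
$$\kappa\,\|\phi(X_i)\|_2\operatorname{sign}\langle\xi_i,\phi(X_i)\rangle .$$
This is $\varepsilon$-private because $(1+\kappa)/(1-\kappa)=e^\varepsilon$. The analyst computes
$$\hat f_t=\frac{\sqrt{\pi/2}}{n\kappa}\sum_{i=1}^nZ_i\langle\alpha_t,\xi_i\rangle,\qquad 
\hat F\in\arg\min_{G\text{ on }\mathcal X}\ \max_{t\in\mathcal X}|\hat f_t-\mathbb E_Gf_t| .$$

**Proposition 4.2.** In each case, the factorization can be chosen so that $\mathbb E\,d(\hat F,F^\circ)\le C\gamma/\sqrt N$.

**Theorem 4.3.** In each case, for every $F\in\mathscr D$ there is a random variable $D$ with $\mathbb ED\le C$ such that
$$|T(\hat F)-T(F)|\le D\,\omega_T(\gamma/\sqrt N)$$
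simultaneously for all $T$ in the class.

**Computational issue.** The estimator $\hat F$ solves a linear program with $O(N)$ variables and constraints. The risk measure can be chosen after the messages have been collected.

### 4.3 Illustrating Example: Coherent Risk Measures

**Corollary 4.4.** Every coherent risk measure satisfies $R(T)\asymp T(\mathrm{Bernoulli}(r))$, where $r=N^{-1/2}$.

The constants are uniform over all parameters in the following examples.

| Risk measure | Minimax error |
|---|---|
| CVaR with tail probability $\alpha$ | $\min\{1,r/\alpha\}$ |
| $\int_0^1 g(S_F(t))\,dt$, with $g$ a concave distortion | $g(r)$ |
| Expectile at level $\tau\in[1/2,1)$ | $\tau r/(\tau r+(1-\tau)(1-r))$ |
| Mean plus upper semideviation of order $p\ge1$ | $r^{1/p}$ |

## 5 Lower Bounds

### 5.1 Hiding a Missing Perturbation

Fix an integer $\ell\ge100$, and put $w=2^\ell$ and $k=6w^2$. Split $[k]$ into two halves, each made of $w$ consecutive blocks of $3w$ indices. Label the blocks of each half by $\{0,1\}^\ell$. The middle $w$ indices of a block are its *centres*.

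The *needle* at a centre $u$ is the vector
$$\delta_u(i)=\frac{1}{i-u}\quad\text{if }0<|i-u|\le w,\qquad \delta_u(i)=0\quad\text{otherwise}.$$
It sums to zero and is supported in the block of $u$. Let $H=\sum_{j=1}^w1/j$, so that $\ell/2\le H\le2\ell$. For a set $\theta$ of centres in distinct blocks, define the tail sums
$$h_\theta(i)=\sum_{u\in\theta}\sum_{j>i}\delta_u(j).$$
Directly from the definition,
$$0\le h_\theta\le H,\qquad h_\theta(u)=H\text{ for }u\in\theta,\qquad h_\theta=0\text{ on blocks without a needle}. \tag{2}$$

Thus a needle changes a tail sum by order $\ell$. In contrast, a bounded query detects only a constant change on average.

**Lemma 5.1.** If $u$ is a uniform centre of a fixed block, then $\mathbb E\langle f,\delta_u\rangle^2\le300\|f\|_\infty^2$ for every $f\in\mathbb R^k$.

Take a mixture $F_\emptyset=\sum_{i=0}^kp_iG_i$ of distributions in $\mathscr D$ and an amplitude $a>0$, with $p_i\ge2a$ for all $i\in[k]$. Define
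$$F_\theta=F_\emptyset+a\sum_{u\in\theta}\sum_{i=1}^k\delta_u(i)\,G_i . \tag{3}$$
Draw a uniform centre in every block, and a uniform block label $A_s$ in each half $s\in\{1,2\}$, all independently. We use two priors:

- Under the *dense prior*, $\theta$ contains all the drawn centres except those in blocks $A_1$ and $A_2$.
- Under the *sparse prior*, $\theta$ contains only the drawn centres in blocks $A_1$ and $A_2$.

In both cases, the *parity* of $\theta$ is $\langle A_1,A_2\rangle\bmod2$.

**Proposition 5.2.** Let $a\le10^{-3}\sqrt{\ell/N}$ and let the data be i.i.d. from $F_\theta$. Under the dense prior, every protocol guesses the parity incorrectly with probability at least $1/4$. Under the sparse prior, the same holds for every non-interactive protocol.

### 5.2 Hard Risk Measures

**Theorem 5.3.** There is a risk measure $T^*$, independent of $n$ and $\varepsilon$, such that $\omega_{T^*}(r)\le2r$ for all $r$ and
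$$R(T^*)\ge c\,(\log N)^{3/2}/\sqrt N .$$

**Theorem 5.4.** The following lower bounds hold.

(a) The price of risk-averse risk measures is at least $c(\log\log N)^{3/2}$.

(b) The price of convex risk measures is at least $c\log\log N$.

(c) The non-interactive price of convex risk measures is at least $c(\log\log N)^{3/2}$.

**Remark 5.5.** These factors are caused by privacy. Without it, the Dvoretzky–Kiefer–Wolfowitz inequality and Proposition 4.1 give error at most $C\omega_T(n^{-1/2})$ for every risk measure.

## 6 Conclusion

The total variation modulus determines the locally private minimax error of every coherent risk measure. For risk-averse and general risk measures it can underestimate the error, and we have found the order of the largest factor in both cases.

The main limitation is the gap for convex risk measures under interaction. We also assume bounded losses and $\varepsilon\le1$. The hard risk measures are constructed for the proofs, and those in Theorem 5.4 depend on $N$. We have not optimized the constants.

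## A Proofs for Section 2

**Lemma A.1.** Let $M$ and $M'$ be the laws of the transcript when the data are independent with laws $\mu_i$ and $\mu_i'$, respectively. Put
$$f_{i,z}(x)=\frac{q_i(z,x)}{\int q_i(z,\cdot)\,d\mu_i}-1,\qquad s_i(z)=\int f_{i,z}\,d(\mu_i'-\mu_i).$$
Both the supremum norm and the oscillation of $f_{i,z}$ are at most $2\varepsilon$, and
$$\mathrm{KL}(M\|M')\le\sum_i\mathbb E_M s_i^2 .$$
For non-interactive protocols, the same sum also bounds $\mathrm{KL}(M'\|M)$.

*Proof.* By (1), the norm and oscillation are at most $e^\varepsilon-1\le2\varepsilon$. Also,
$$\frac{dM'}{dM}=\prod_i(1+s_i),\qquad 1+s_i\ge e^{-1}.$$
The measure $(1+s_i)M$ is the transcript law when only user $i$'s distribution is changed. Hence $\mathbb E_Ms_i=0$. The first bound now follows from $-\log(1+s)\le-s+s^2$, which holds for $s\ge e^{-1}-1$.

For a non-interactive protocol, both laws are products given the seed, and $1+s_i$ is the likelihood ratio of message $i$. Bound each KL divergence by the corresponding $\chi^2$ divergence and sum. ∎

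We repeatedly use the following **testing reduction**. Suppose $T\le t$ on one family of distributions and $T\ge t+\Delta$ on another. Suppose also that, under some prior, every test based on a given protocol errs with probability at least $1/4$. Thresholding an estimator at $t+\Delta/2$ shows that its worst-case expected error is at least $\Delta/8$.

*Proof of Fact 2.* On $\mathscr D$, the values of $T$ lie between $T(0)$ and $T(1)=T(0)+1$, and both are attained. For the second claim, divide the mixture segment between two distributions into $\lceil\lambda\rceil$ equal parts. ∎

*Proof of Fact 3.* If $\mathrm{TV}(F,G)\le1/(3\sqrt N)$, Lemma A.1 bounds the KL divergence of the transcripts by $4/9$. By Pinsker's inequality their total variation distance is at most $1/2$, so every test errs with probability at least $1/4$ under the uniform prior. The testing reduction gives $R(T)\ge\omega_T(1/(3\sqrt N))/8$. Apply Fact 2. ∎

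## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Let $r=d(F,G)\le1$. By symmetry, it suffices to bound $T(G)-T(F)$. The distribution $F^+=\mathrm P_rF$ satisfies $\mathrm{TV}(F,F^+)\le r$ and
$$S_{F^+}(t)=\min\{S_F(t)+r,1\},\qquad t\in[0,1).$$

**Case (i).** We have $S_G\le S_{F^+}$, so $T(G)\le T(F^+)\le T(F)+\omega_T(r)$. The first inequality is the upper-bound part of Theorem 4.1 of Liang and Luo (2023).

**Case (ii).** Let $t_*=\inf\{t\in[0,1]:S_F(t)\le1-r\}$. For $t\in[t_*,1]$,
$$\Pi_{F^+}(t)=\Pi_F(t)+r(1-t)\ge\Pi_G(t).$$
For $t<t_*$, the function $S_{F^+}$ equals 1 on $[t,t_*)$. Therefore
$$\Pi_{F^+}(t)=\Pi_{F^+}(t_*)+t_*-t\ge\Pi_G(t_*)+t_*-t\ge\Pi_G(t).$$
Both functions vanish for $t>1$. Risk aversion gives $T(G)\le T(F^+)\le T(F)+\omega_T(r)$.

**Case (iii).** Let $F',G'$ be the laws of the halved losses. For $t\in[0,1/2]$,
$$|\Pi_{G'}(t)-\Pi_{F'}(t)|=\tfrac12|\Pi_G(2t)-\Pi_F(2t)|\le r(1-t).$$
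For $t>1/2$ both terms vanish. Case (ii) and homogeneity give $T(G)-T(F)=2(T(G')-T(F'))\le2\omega_T(r)$. ∎

### B.2 Proof of Proposition 4.2

For a standard Gaussian vector $\xi$ and any vector $v$,
$$\mathbb E[\xi\,\|v\|_2\operatorname{sign}\langle\xi,v\rangle]=\sqrt{2/\pi}\,v.$$
Thus $\hat f_t$ is unbiased for $\mathbb E_{F^\circ}f_t$. Multiplying $Z_i\xi_i$ by an independent random sign gives a standard Gaussian vector. Symmetrization and $\kappa\ge0.46\varepsilon$ therefore yield
$$\mathbb E\max_{t\in\mathcal X}|\hat f_t-\mathbb E_{F^\circ}f_t|\le\frac{6W}{\sqrt N},\qquad W=\mathbb E\max_{t\in\mathcal X}|\langle\alpha_t,\xi\rangle| .$$
As a function on $\mathcal X$, every $f_t$ is a convex combination of test functions with $t\in\mathcal X$. The definition of $\hat F$ then gives $\mathbb E\,d(\hat F,F^\circ)\le12W/\sqrt N$. It remains to show $W\le C\gamma$.

**Case (i).** Consider thresholds on $K\ge2$ ordered points, placed at the leaves of a binary tree of depth $m=\lceil\log_2K\rceil$. Let $\phi(x)$ be $m^{-1/2}$ times the indicator vector of the $m$ non-root nodes containing $x$. Each threshold set is a disjoint union of at most $m$ such nodes, so $\|\alpha_t\|_2\le m$. The Gaussian maximal inequality gives
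$$W\le m\sqrt{2\log(2K)}\le C(\log K)^{3/2}. \tag{4}$$
Take $K=B$.

**Case (iii).** Set
$$\phi(x)=B^{-1/2}(\mathbb I\{s<x\})_{s\in\mathcal X},\qquad \alpha_t=B^{-1/2}(\mathbb I\{s\ge t\})_{s\in\mathcal X}.$$
Then $\langle\alpha_t,\phi(x)\rangle=(x-t)^+$. The process $\langle\alpha_t,\xi\rangle$ is a Gaussian random walk of total variance 1. Doob's inequality gives
$$\mathbb P\big(\max_t|\langle\alpha_t,\xi\rangle|\ge y\big)\le2e^{-y^2/2}, \tag{5}$$
so $W\le C$.

**Case (ii).** Let $t_j=1-2^{-j}$ and $E_j=[t_j,t_{j+1})$ for $0\le j<L$. The largest grid point is $t_L$, and $f_{t_L}=0$ on $\mathcal X$. For $t\in E_j\cap\mathcal X$ and $x\in\mathcal X$, writing $t_i'=\max\{t,t_i\}$, we have
$$\frac{(x-t)^+}{1-t}=\sum_{i=j}^{L-1}\frac{|E_i|}{1-t}\left[\frac{t_{i+1}-t_i'}{|E_i|}\,\mathbb I\{x\ge t_{i+1}\}+\mathbb I\{x\in E_i\}\frac{(x-t_i')^+}{|E_i|}\right].$$
The weights $|E_i|/(1-t)$ sum to at most 2.

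The first terms in the brackets are thresholds on $L+1$ ordered groups, with coefficients in $[0,1]$. By (4), they have a factorization with $W_1\le C(\log L)^{3/2}$.

The second terms are rescaled copies of case (iii), one for each $E_i$. Give the copies disjoint coordinates. At most one copy is active at any $x$, so the feature norm is at most 1. A union bound in (5) gives $W_2\le C\sqrt{\log L}$.

Concatenating the two feature vectors with weights $1/\sqrt2$ gives $W\le2\sqrt2(W_1+W_2)\le C(\log\log N)^{3/2}$. ∎

### B.3 Proofs of Theorem 4.3 and Corollary 4.4

Rounding changes a loss by at most $1/B$. Monotonicity, translation equivariance and Fact 2 give
$$|T(F)-T(F^\circ)|\le1/B\le\omega_T(1/B).$$
By Proposition 4.1 and Fact 2,
$$|T(\hat F)-T(F)|\le\Big(3+\frac{2\sqrt N}{\gamma}\,d(\hat F,F^\circ)\Big)\,\omega_T(\gamma/\sqrt N).$$
Proposition 4.2 bounds the expectation of the first factor, which proves the theorem.

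For the corollary, it suffices to show $\omega_T(r)=T(\mathrm{Bernoulli}(r))$. Since $T(0)=0$, comparing with the zero loss gives "$\ge$". Conversely, couple $X$ and $Y$ so that $\mathbb P(X\ne Y)\le r$. Then $Y\le X+\mathbb I\{X\ne Y\}$, and subadditivity and monotonicity give "$\le$". ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

For $x\in(0,\pi]$,
$$\Big|\sum_{j=1}^w\frac{\sin jx}{j}\Big|\le1+\pi<5.$$
Indeed, the terms with $j\le1/x$ contribute at most 1. By Abel summation, the remaining terms contribute at most $x/\sin(x/2)\le\pi$.

Restrict $f$ to the block and extend it by zero to $\mathbb Z$. The map $f\mapsto(\langle f,\delta_u\rangle)_{u\in\mathbb Z}$ is a convolution whose Fourier multiplier has modulus at most 10. Parseval's identity gives
$$\sum_u\langle f,\delta_u\rangle^2\le100\cdot3w\|f\|_\infty^2.$$
Divide by the number $w$ of centres. ∎

### C.2 Proof of Proposition 5.2

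**Step 1: a product posterior.** Let $\theta_1,\theta_2$ be the parts of $\theta$ in the two halves. Let $\tilde F_{\theta_s}$ be (3) with amplitude $2a$. This is a distribution because $p_i\ge2a$, and
$$F_\theta=\tfrac12\tilde F_{\theta_1}+\tfrac12\tilde F_{\theta_2}.$$
Generate $X_i$ by drawing a fair coin $V_i\in\{1,2\}$ and then sampling from $\tilde F_{\theta_{V_i}}$. Reveal $Y=(V,Z)$ to the analyst, which can only help.

By (1), the likelihood of $Y$ is a function of $\theta_1$ times a function of $\theta_2$. The prior is also a product. Hence $A_1$ and $A_2$ are independent given $Y$.

**Step 2: an information bound.** We show that
$$I(A_s;Y)\le4800Na^2\le0.01\log w,\qquad s=1,2. \tag{6}$$
The second inequality is the assumption on $a$. By symmetry, take $s=1$.

Consider the dense prior. Let $U$ be the set of all $w$ centres drawn in the first half, and let $u$ be the omitted one, so that $\theta_1=U\setminus\{u\}$. Let $M$ be the law of $Z$ given $(\theta_1,\theta_2,V)$. Let $M'$ be that law with $\theta_1$ replaced by $U$.

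The variable $A_1$ is independent of $(U,\theta_2,V)$, and $M'$ depends only on this triple. Therefore
$$I(A_1;Y)\le I(A_1;Z\mid U,\theta_2,V)\le\mathbb E\,\mathrm{KL}(M\|M').$$
In Lemma A.1, $s_i=0$ when $V_i=2$. When $V_i=1$,
$$s_i(z)=2a\langle\bar f_{i,z},\delta_u\rangle,\qquad \bar f_{i,z}(j)=\int f_{i,z}\,dG_j .$$
Condition on $(\theta_1,\theta_2,V)$. This fixes $M$ and all the functions $\bar f_{i,z}$, while $u$ remains a uniform centre of the empty block. Lemma 5.1 gives
$$\mathbb E\,\mathbb E_Ms_i^2\le4a^2\cdot300\cdot4\varepsilon^2.$$
Summing over $i$ proves (6).

For the sparse prior, write $\theta_1=\{u\}$. Now let $M'$ be the actual conditional law of $Z$, and let $M$ be that law with $\theta_1$ replaced by $\emptyset$. Then
$$I(A_1;Y)\le I(u;Z\mid\theta_2,V)\le\mathbb E\,\mathrm{KL}(M'\|M).$$
Neither $M$ nor $\bar f_{i,z}$ depends on $u$. The non-interactive part of Lemma A.1 and Lemma 5.1 again give (6).

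**Step 3: the parity is unpredictable.** Let $\beta_s$ be the posterior distribution of $A_s$. Call a label *heavy* if its posterior probability exceeds $w^{-3/4}$, and let $\zeta_s$ be the probability that $A_s$ is heavy. There are at most $w^{3/4}$ heavy labels. The conditional entropy of $A_s$ given $Y$ is thus at most
$$\log2+(1-\zeta_s/4)\log w.$$
By (6) and $\ell\ge100$, we get $\zeta_s\le0.08$.

Let $\beta_s'$ be $\beta_s$ with its heavy entries set to zero. Then $\|\beta_s'\|_2^2\le w^{-3/4}$. The matrix $((-1)^{\langle x,y\rangle})_{x,y\in\{0,1\}^\ell}$ has operator norm $\sqrt w$, so
$$\Big|\sum_{x,y}\beta_1'(x)\beta_2'(y)(-1)^{\langle x,y\rangle}\Big|\le w^{-1/4}.$$
Using Step 1,
$$\mathbb E\Big|\mathbb E\big[(-1)^{\langle A_1,A_2\rangle}\mid Y\big]\Big|\le w^{-1/4}+\zeta_1+\zeta_2<\tfrac12 .$$
Every guess therefore errs with probability at least $1/4$. ∎

### C.3 Proof of Theorem 5.3

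**The distributions.** For each level $\ell\ge100$, divide $[0,1]$ into $k=6\cdot4^\ell$ equal intervals, and let $G_i$ be uniform on the $i$-th one. Let $F_\emptyset$ have density $1-1/\ell$ on $[1/4,3/4]$ and $1+1/\ell$ elsewhere, with $p_0=0$. Put $a_\ell=8^{-\ell}$, so that $p_i\ge2a_\ell$ for $i\in[k]$.

The distributions $F_\theta$ in the support of the dense prior have three properties:

- Their densities are at most 2.
- The difference $S_{F_\theta}-S_{F_\emptyset}$ linearly interpolates the values $a_\ell h_\theta(i)$ at $i/k$, so it lies in $[0,2\ell a_\ell]$.
- They have a common mean in $[1/2,1/2+a_\ell]$, since each of the $2(w-1)$ needles adds $2wa_\ell/k$.

**The risk measure.** Let $\mathcal A$ contain these distributions of parity 0, from all levels. For $G\in\mathcal A$ with mean $m_G$, and $X\sim F$, define
$$\Phi_G(F,\lambda)=\sup_{t\in\mathbb R}\big[S_F(t+\lambda)-S_G(t)\big]+\mathbb EX-\lambda-m_G ,$$
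$$T^*(F)=\inf_{G\in\mathcal A}\ \inf\{\lambda:\Phi_G(F,\lambda)\le0\}.$$
The supremum lies in $[0,1]$, so $T^*$ is finite. The quantity $\Phi_G$ is a monotone functional of the law of $X-\lambda$. Hence $T^*$ is a risk measure.

Increasing $\lambda$ by $s\ge0$ decreases $\Phi_G$ by at least $s$. Changing $F\in\mathscr D$ by $r$ in total variation changes $\Phi_G$ by at most $2r$. Thus $\omega_{T^*}(r)\le2r$.

**Separation.** If $F\in\mathcal A$, then $\Phi_F(F,0)=0$, so $T^*(F)\le0$. Now let $F$ have level $\ell$ and parity 1. We claim that
$$\Phi_G(F,0)\ge\ell a_\ell/2\qquad\text{for every }G\in\mathcal A. \tag{7}$$

If $G$ has level $\ell$, the parities differ, so some block has a needle in $F$ and none in $G$. The means agree, and (7) follows from (2).

If $G$ has level $\ell'\ne\ell$, put $j=\min\{\ell,\ell'\}$. At $t=1/4$ or $t=3/4$, the base survival function of $F$ exceeds that of $G$ by $|1/\ell-1/\ell'|/4\ge1/(8j^2)$. Therefore
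$$\Phi_G(F,0)\ge\frac1{8j^2}-(2j+1)8^{-j}\ge j8^{-j}\ge\ell a_\ell .$$
This proves (7).

The density bound gives $\Phi_G(F,\lambda)\ge\Phi_G(F,0)-3\lambda$ for $\lambda\ge0$. Hence $T^*(F)\ge\ell a_\ell/6$.

**Choice of level.** Take the smallest $\ell\ge100$ with $a_\ell\le10^{-3}\sqrt{\ell/N}$. For large $N$, this inequality forces $\ell\ge c\log N$, and minimality gives $a_\ell\ge c\sqrt{\ell/N}$. Proposition 5.2 and the testing reduction yield
$$R(T^*)\ge\ell a_\ell/48\ge c(\log N)^{3/2}/\sqrt N .$$
For $N$ below a universal constant, the claim follows from Facts 2 and 3 after decreasing $c$. ∎

### C.4 Proof of Theorem 5.4

By Fact 3, we may assume that $N$ is large. Take the largest $\ell$ with $k=6\cdot4^\ell\le(\log_2N)/8$. Then $\ell\ge100$ and $\ell\asymp\log\log N$.

**The distributions.** Put $\eta=2^{-k}$. For $i\in[k]$, let $G_i$ be the point mass at $x_i=1-2^{-i}$, with weight $p_i=\eta2^{-i}$. Place the remaining mass at 0.

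We use amplitudes $a\le\sqrt{\ell/N}$, so $p_i\ge4^{-k}\ge N^{-1/4}\ge2a$. Each $F_\theta$ gives $x_i$ a mass in $[p_i/2,3p_i/2]$. Since needles sum to zero, its mean is at most $\eta$.

For a set $Q\subset[k-1]$ of one or two indices, define
$$\psi_Q(x)=\sum_{i\in Q}2^i(x-x_i)^+.$$
The mass at $x_{\min Q+1}$ alone shows that
$$\mathbb E_{F_\theta}\psi_Q\ge\eta2^{-\min Q}/8. \tag{8}$$
Integrating the survival function gives
$$\mathbb E_{F_\theta}\psi_Q=\mathbb E_{F_\emptyset}\psi_Q+a\sum_{i\in Q}\bar h_\theta(i),\qquad \bar h_\theta(i)=\sum_{j\ge0}2^{-j-1}h_\theta(i+j),$$
where $h_\theta=0$ beyond $k$. We have $0\le\bar h_\theta\le H$, and for a centre $u$,
$$\bar h_\theta(u)\ge H-1\ \text{ if }u\in\theta,\qquad \bar h_\theta(u)\le H/4\ \text{ if its block has no needle}. \tag{9}$$
The first bound uses $h_\theta(u+j)\ge H-j$. The second uses $h_\theta(u)=h_\theta(u+1)=0$.

**Shortfall measures.** For $\tau\ge\eta2^{-\min Q}/8$, define
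$$\sigma_{Q,\tau}(X)=\inf\{\lambda:\mathbb E\psi_Q(X-\lambda)\le\tau\}.$$
Since $\psi_Q$ is convex and nondecreasing, this is a convex, risk-averse risk measure.

**Lemma C.1.**

1. On $\mathscr D$, the functional $\max\{\sigma_{Q,\tau},-\eta\}$ is $(64/\eta)$-Lipschitz in total variation.
2. If $\mathbb E_{F_\theta}\psi_Q\ge\tau+\Delta$ with $\Delta>0$, then $\sigma_{Q,\tau}(F_\theta)\ge\Delta/(3\eta)$.

*Proof.* Write $\Lambda_F(\lambda)=\mathbb E_F\psi_Q(X-\lambda)$. Let $\mathrm{TV}(F,F')\le r$, and suppose the clipped functional takes values $\lambda<\lambda'$ at $F$ and $F'$. Then $\lambda\ge-\eta$ and $\Lambda_F(\lambda)\le\tau=\Lambda_{F'}(\lambda')$.

For $x\le1$ we have $x-\lambda-x_i\le2^{1-i}$. Thus $0\le\psi_Q(x-\lambda)\le4$, and
$$\Lambda_{F'}(\lambda)\le\tau+4r.$$
The same bound gives
$$(x-\lambda-x_i)^+\ge\big(1+2^{i-1}(\lambda'-\lambda)\big)(x-\lambda'-x_i)^+.$$
Multiplying by $2^i$, summing over $Q$ and integrating,
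$$\Lambda_{F'}(\lambda)\ge\tau\big(1+2^{\min Q-1}(\lambda'-\lambda)\big)\ge\tau+\eta(\lambda'-\lambda)/16 .$$
Together these inequalities prove part 1.

For part 2, note that $S_{F_\theta}(x_i)\le\frac32\eta2^{-i}$. Hence $\Lambda_{F_\theta}(\lambda)\ge\Lambda_{F_\theta}(0)-3\eta\lambda$ for $\lambda\ge0$. ∎

**A common form.** In all three parts we take
$$T(X)=\max\{\mathbb EX,\ \eta+\Sigma(X)\},$$
where $\Sigma$ is built from finitely many shortfall measures by maxima and minima. Their levels $\tau$ are admissible by (8). Such a $T$ is a risk-averse risk measure, and it is convex if only maxima occur.

On $\mathscr D$ we have $\mathbb EX\ge0$, so clipping each shortfall measure below at $-\eta$ does not change $T$. Lemma C.1 gives $\omega_T(r)\le64r/\eta$.

In each part we find two families that cannot be tested with error below $1/4$, with $\Sigma\le0$ on the first and $\Sigma\ge a\ell/(12\eta)$ on the second. Since the means are at most $\eta$, the values of $T$ are separated by $a\ell/(12\eta)$. By the testing reduction, the price is at least
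$$\frac{a\ell/(96\eta)}{64/(\eta\sqrt N)}=c\,a\ell\sqrt N. \tag{10}$$

**Part (a).** Use the dense prior with $a=10^{-3}\sqrt{\ell/N}$, and let
$$\Sigma=\min_{\theta'\text{ of parity }0}\ \max_{1\le i<k}\ \sigma_{\{i\},\,\tau(\theta',i)},\qquad \tau(\theta',i)=\mathbb E_{F_{\theta'}}\psi_{\{i\}} .$$
If $\theta$ has parity 0, choosing $\theta'=\theta$ gives $\Sigma(F_\theta)\le0$.

If $\theta$ has parity 1, then for every $\theta'$ of parity 0, some $u\in\theta$ lies in a block that is empty in $\theta'$. By (9),
$$\mathbb E_{F_\theta}\psi_{\{u\}}-\tau(\theta',u)\ge a(3H/4-1)\ge a\ell/4 .$$
Lemma C.1 gives $\Sigma(F_\theta)\ge a\ell/(12\eta)$. Proposition 5.2 and (10) give price at least $c\ell^{3/2}$.

**Part (b).** Take $a=1/(50\sqrt N)$ and
$$\Sigma=\max_{1\le i<k}\sigma_{\{i\},\,\tau(\emptyset,i)}.$$
Then $\Sigma(F_\emptyset)\le0$. By (9) and Lemma C.1, $\Sigma(F_{\{u\}})\ge a\ell/(12\eta)$ for every centre $u$.

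Fix a protocol, and let $M_\theta$ be its transcript law under $F_\theta$. By Lemmas A.1 and 5.1, the average of $\mathrm{KL}(M_\emptyset\|M_{\{u\}})$ over the centres of one block is at most $1200Na^2<1/2$. For some $u$, Pinsker's inequality then shows that every test between $F_\emptyset$ and $F_{\{u\}}$ errs with probability at least $1/4$ under the uniform prior. Equation (10) gives price at least $c\ell$.

**Part (c).** Use the sparse prior with $a=10^{-3}\sqrt{\ell/N}$. Each configuration is a pair of centres. Let
$$\Sigma=\max_{Q\text{ of parity }1}\sigma_{Q,\tau_Q},\qquad \tau_Q=\mathbb E_{F_\emptyset}\psi_Q+\tfrac54aH .$$
If $\theta$ has parity 0, every $Q$ of parity 1 has a centre in a block that is empty in $\theta$. By (9), $\mathbb E_{F_\theta}\psi_Q\le\tau_Q$, so $\Sigma(F_\theta)\le0$.

If $\theta$ has parity 1, choose $Q=\theta$. Then
$$\mathbb E_{F_\theta}\psi_Q-\tau_Q\ge a(3H/4-2)\ge a\ell/4,$$
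so $\Sigma(F_\theta)\ge a\ell/(12\eta)$. Proposition 5.2 and (10) give non-interactive price at least $c\ell^{3/2}$.

Since $\ell\asymp\log\log N$, all three claims follow. ∎
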